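\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On a Short Convergence Proof for Nemirovski's Conjugate Gradient Method with Inexact Gradient Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Acceleration tends to amplify errors in the gradient. Kuruzov and Stonyakin showed that Nemirovski's Conjugate Gradient method with restarts avoids this effect: for quasar-convex functions with the Polyak--{\L}ojasiewicz property, it descends to the noise level at an accelerated linear rate. We derive their theorem, with the same accuracy and a smaller iteration count, from a one-step inequality for a single potential. The potential is a Lipschitz function of the gradient sum, so it is enough to check the inequality with the exact gradient added to this sum.
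\end{abstract}

\section*{Introduction}

Minimization over a plane is one of the oldest ways to accelerate a first-order method. The Conjugate Gradient (CG) method of Nemirovski \cite{NY} uses the plane spanned by the total displacement and the sum $q_k$ of the past gradients. Guminov, Gasnikov and Kuruzov \cite{GGK} carried its analysis over to quasar-convex functions with quadratic growth. With exact gradients, this analysis bounds $\|q_k\|$ from above by the Pythagorean theorem and from below by quasar-convexity.

Kuruzov and Stonyakin \cite{KS} allowed an additive error $\delta_1$ in the gradient and added a stopping rule, in the spirit of \cite{PKS}. Their main theorem \cite[Theorem 3.4]{KS} guarantees the accuracy $\varepsilon=196\delta_1^2/(\gamma^2\mu)$ after $O\big(\frac1\gamma\sqrt{L/\mu}\,\log\frac{\varepsilon_0}{\varepsilon}\big)$ iterations (the notation is explained below). The difficulty is that the inexact gradient is not orthogonal to $q_k$. The proof in \cite{KS}, the only one we know, first builds a substitute for the Pythagorean theorem from a forward estimate, a backward recursion and a quadratic inequality. An argument by contradiction then combines it with two other perturbed estimates, and a separate theorem tunes the restarts.

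The present note makes two contributions.

\textbf{1. A proof by one potential.} We follow the quantity
\[
\|x_0-x^*\|\sqrt{\|q_k\|^2+4L(f(x_k)-f^*)}-\langle q_k,x_0-x^*\rangle .
\]
It is non-negative, and it is Lipschitz in $q_k$ with a constant that does not depend on $k$. The Lipschitz property lets us exchange the inexact gradient for the exact one at a fixed price, after which orthogonality is exact. Thus we need no estimate of $\|q_k\|$, no sum of squared gradient norms, no argument by contradiction and no auxiliary parameters.

\textbf{2. The role of the minimizer.} If $f$ has several minimizers, the proof in \cite{KS} takes quasar-convexity with respect to one that is nearest to the starting point of a run. We keep this convention, and Appendix \ref{app:nearest} shows that the theorem is false without it. That appendix plays no part in the convergence proof.

The geometric facts that we use are those of \cite{NY,GGK}, and for $\delta_1=0$ our argument is a rearrangement of theirs. Quadratic potentials for conjugate gradient and subspace methods appear in \cite{KV,DO,KDG}. Our potential is obtained from the one in the linear coupling analysis of Allen-Zhu and Orecchia \cite{AO} by minimizing over the step length; see Remark \ref{rem:origin}.

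\section{Problem Statement}

We minimize a differentiable function $f:\mathbb R^n\to\mathbb R$ whose set of minimizers $X^*$ is non-empty. We write $f^*$ for the minimal value and $\Delta(x)=f(x)-f^*$ for the residual. The function is $L$-smooth in the Euclidean norm, and its gradient is replaced by an approximation $g$:
\begin{equation}\label{eq:setting}
\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad \|g(x)-\nabla f(x)\|\le\delta_1\qquad\forall x,y\in\mathbb R^n .
\end{equation}

\begin{definition}
Let $\gamma\in(0,1]$. We call $f$ $\gamma$-quasar-convex with respect to $x^*\in X^*$ if
\[
\langle\nabla f(x),x-x^*\rangle\ge\gamma\Delta(x)\qquad\forall x\in\mathbb R^n .
\]
\end{definition}

\begin{definition}
The Polyak--{\L}ojasiewicz condition (PL-condition) with constant $\mu>0$ is the inequality
\begin{equation}\label{eq:PL}
\|\nabla f(x)\|^2\ge2\mu\Delta(x)\qquad\forall x\in\mathbb R^n .
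\end{equation}
\end{definition}

Like \cite{KS}, we use the standard fact \cite{KNS} that \eqref{eq:PL} gives quadratic growth:
\begin{equation}\label{eq:QG}
\operatorname{dist}(x,X^*)\le\sqrt{2\Delta(x)/\mu}\qquad\forall x\in\mathbb R^n .
\end{equation}
A proof is recalled in Appendix \ref{app:QG}.

\section{The Subspace Optimization Method}

Algorithm \ref{alg:CG} describes one run of the method studied in \cite{KS}. As in the main theorem there, the auxiliary problems are assumed to be solved exactly.

\begin{algorithm}[ht]
\caption{One run of the CG method with an inexact gradient}\label{alg:CG}
\begin{algorithmic}[1]
\REQUIRE starting point $x_0$, length of the run $T$.
\STATE $q_0=0$
\FOR{$k=0,\dots,T-1$}
\STATE Let $\hat x_k$ minimize $f$ over $x_0+\operatorname{Lin}(x_k-x_0,\,q_k)$
\STATE $x_{k+1}=\hat x_k-\frac1{2L}g(\hat x_k)$, \quad $q_{k+1}=q_k+g(\hat x_k)$
\ENDFOR
\RETURN $x_T$
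\end{algorithmic}
\end{algorithm}

The affine subspace in step 3 contains $x_k$, and the exact gradient at $\hat x_k$ is orthogonal to all its directions. Hence
\begin{equation}\label{eq:plane}
f(\hat x_k)\le f(x_k),\qquad \nabla f(\hat x_k)\perp q_k,\qquad \nabla f(\hat x_k)\perp\hat x_k-x_0 .
\end{equation}

\section{Convergence of the CG Method}

\subsection{One Run with an Inexact Gradient}

\begin{lemma}\label{lem:run}
Suppose that \eqref{eq:setting} holds and that $f$ is $\gamma$-quasar-convex with respect to $x^*$. Put $R=\|x_0-x^*\|$. If $\|g(\hat x_k)\|\ge2\delta_1$ for all $k<T$, then Algorithm \ref{alg:CG} returns a point with
\begin{equation}\label{eq:run}
\Delta(x_T)\le\frac{2R}{\gamma}\left(\frac{\sqrt{L\Delta(x_0)}}{T}+\delta_1\right).
\end{equation}
\end{lemma}

\begin{proof}
Define
\[
\Psi(x,q)=R\sqrt{\|q\|^2+4L\Delta(x)}-\langle q,x_0-x^*\rangle .
\]
By the Cauchy--Schwarz inequality, $\Psi\ge0$. The square root is the norm of the vector $\big(q,2\sqrt{L\Delta(x)}\big)$, so each of the two terms of $\Psi$ is $R$-Lipschitz in $q$.

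Write $p_k=\nabla f(\hat x_k)$ and $g_k=g(\hat x_k)$. By $L$-smoothness and $\|g_k\|\ge2\delta_1$,
\begin{equation}\label{eq:descent}
4L\big(f(\hat x_k)-f(x_{k+1})\big)\ge2\langle p_k,g_k\rangle-\tfrac12\|g_k\|^2
=\|p_k\|^2+\tfrac12\|g_k\|^2-\|g_k-p_k\|^2\ge\|p_k\|^2 .
\end{equation}
In particular, $f(x_0)\ge f(\hat x_0)\ge f(x_1)\ge\dots\ge f(x_T)$. From \eqref{eq:plane}, \eqref{eq:descent} and quasar-convexity we get
\begin{gather*}
\|q_k+p_k\|^2+4L\Delta(x_{k+1})=\|q_k\|^2+\|p_k\|^2+4L\Delta(x_{k+1})\le\|q_k\|^2+4L\Delta(x_k),\\
\langle p_k,x_0-x^*\rangle=\langle p_k,\hat x_k-x^*\rangle\ge\gamma\Delta(\hat x_k)\ge\gamma\Delta(x_T).
\end{gather*}
These two lines control the two terms of $\Psi$. Since $q_{k+1}$ is within $\delta_1$ of $q_k+p_k$, they give
\[
\Psi(x_{k+1},q_{k+1})\le\Psi(x_{k+1},q_k+p_k)+2R\delta_1\le\Psi(x_k,q_k)-\gamma\Delta(x_T)+2R\delta_1 .
\]
The potential starts at $\Psi(x_0,0)=2R\sqrt{L\Delta(x_0)}$ and is still non-negative after $T$ steps. Thus $T\big(\gamma\Delta(x_T)-2R\delta_1\big)\le2R\sqrt{L\Delta(x_0)}$, which is \eqref{eq:run}.
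\end{proof}

\begin{remark}\label{rem:origin}
For every $\lambda>0$, the point $x_0-\lambda q_k$ belongs to the subspace in step 3. So the method is compatible with the fixed-step linear coupling potential of \cite[Section 3]{AO} for all step lengths $\lambda$ at once. Expanding the square shows that
\[
\Psi(x,q)=\inf_{\lambda>0}\left\{\frac{\|x_0-\lambda q-x^*\|^2}{2\lambda}+2L\lambda\,\Delta(x)\right\}.
\]
For a fixed $\lambda$ the expression in braces is quadratic in $q$, and the cost of a gradient error depends on the size of $q$. Taking the infimum removes this dependence.
\end{remark}

\subsection{Restarts and the Stopping Rule}

The restarted method takes a point $y_0$ and makes $K$ runs: $y_{j+1}$ is the result of Algorithm \ref{alg:CG} with $x_0=y_j$. It halts at the first point $\hat x_k$, in any run, for which
\begin{equation}\label{eq:stop}
\|g(\hat x_k)\|\le\frac8\gamma\,\delta_1 ,
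\end{equation}
and then its output is $\widehat x=\hat x_k$. If this never happens, the output is $\widehat x=y_K$. We put $\varepsilon_0=\Delta(y_0)$.

Quasar-convexity is understood as in \cite[proof of Theorem 3.2]{KS} and \cite{GGK}:
\begin{itemize}
\item[(Q)] for each run, $f$ is $\gamma$-quasar-convex with respect to a minimizer nearest to the starting point of that run.
\end{itemize}
When the minimizer is unique, (Q) is just $\gamma$-quasar-convexity. The last assertion of the next theorem is \cite[Theorem 3.4]{KS}.

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:setting}, \eqref{eq:PL} and {\rm(Q)} hold. Let $\varepsilon>0$ and the integers $T\ge1$, $K\ge0$ satisfy
\begin{equation}\label{eq:param}
\varepsilon\ge\frac{196\,\delta_1^2}{\gamma^2\mu},\qquad T\ge\frac{10}{\gamma}\sqrt{\frac L\mu},\qquad 2^K\varepsilon\ge\varepsilon_0 .
\end{equation}
Then $f(\widehat x)-f^*\le\varepsilon$, whether or not the rule \eqref{eq:stop} is triggered. In particular, for $\delta_1>0$ and any $\alpha\in[1/\sqrt2,1)$, this holds with
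\begin{equation}\label{eq:KS}
\varepsilon=\frac{196\,\delta_1^2}{\gamma^2\mu},\qquad
T=\left\lceil\frac4\gamma\sqrt{\frac L\mu}\,\frac{\sqrt{1+\alpha}}{1-\alpha}\right\rceil+1,\qquad
K=\left\lceil\frac2{1-\alpha}\log\frac{\varepsilon_0}{\varepsilon}\right\rceil ,
\end{equation}
where $K$ is read as $0$ if $\varepsilon_0\le\varepsilon$.
\end{theorem}

\begin{proof}
If the method halts by \eqref{eq:stop}, then $\|\nabla f(\widehat x)\|\le9\delta_1/\gamma$, and \eqref{eq:PL} gives $\Delta(\widehat x)\le81\delta_1^2/(2\gamma^2\mu)\le\varepsilon$, as in \cite{KS}.

Otherwise $\|g(\hat x_k)\|\ge2\delta_1$ throughout, so Lemma \ref{lem:run} applies to every run. Suppose that $\Delta(y_j)\le D$ for some $D\ge\varepsilon$. For the run started at $y_j$, conditions (Q), \eqref{eq:QG} and \eqref{eq:param} give
\[
R\le\sqrt{\frac{2D}{\mu}},\qquad \frac{\sqrt{L\Delta(y_j)}}{T}\le\frac{\gamma\sqrt{\mu D}}{10},\qquad \delta_1\le\frac{\gamma\sqrt{\mu D}}{14}.
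\]
By \eqref{eq:run}, $\Delta(y_{j+1})\le2\sqrt2\,\big(\frac1{10}+\frac1{14}\big)D\le D/2$. Induction on $j$ now yields $\Delta(y_j)\le\max\{2^{-j}\varepsilon_0,\varepsilon\}$, and so $\Delta(y_K)\le\varepsilon$.

Finally, \eqref{eq:KS} implies \eqref{eq:param}, because $1-\alpha<0.3$ gives $\frac4{1-\alpha}>10$ and $\frac2{1-\alpha}>\frac1{\log2}$.
\end{proof}

\begin{remark}
The intermediate result \cite[Theorem 3.2]{KS} also follows, with its constant $7$ replaced by $2$. Since $f(x_k)\ge f(x_T)$, we may use $f(x)-f(x_T)$ in place of $\Delta(x)$ in the definition of $\Psi$. Then \eqref{eq:run} holds with $\Delta(x_0)-\Delta(x_T)$ under the root. Let $x_0=y_0$, $R\le\sqrt{2\varepsilon_0/\mu}$, $\beta\in(0,1)$ and $T\ge\frac2{\gamma\beta}\sqrt{2(1-\beta)L/\mu}$. Either $\Delta(x_T)\le\beta\varepsilon_0$, or $\Delta(x_0)-\Delta(x_T)\le(1-\beta)\varepsilon_0$. In both cases $\Delta(x_T)\le\beta\varepsilon_0+\frac2\gamma\sqrt{2\varepsilon_0/\mu}\;\delta_1$.
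\end{remark}

\section*{Conclusion}

The stability of the CG method under gradient errors comes from one balance. In each iteration, quasar-convexity lowers the potential by at least $\gamma$ times the residual, while the error raises it by at most $2R\delta_1$. Both effects add up linearly, so the length of the run cancels from the error term in \eqref{eq:run}. Quadratic growth then makes each run halve the residual until the level $196\delta_1^2/(\gamma^2\mu)$ is reached.

\appendix

\section{Proof of the Quadratic Growth Inequality}\label{app:QG}

This is the usual Ekeland-type argument for error bounds; see \cite{Io}. Fix $x$ and $0<c<\sqrt{\mu/2}$. The continuous coercive function $y\mapsto\sqrt{\Delta(y)}+c\|y-x\|$ attains its minimum at some $z$. If $\Delta(z)>0$, then by \eqref{eq:PL} the gradient of $\sqrt\Delta$ at $z$ has norm at least $\sqrt{\mu/2}>c$, and a short step against it lowers the sum. Hence $z\in X^*$. Comparison with $y=x$ gives $c\|z-x\|\le\sqrt{\Delta(x)}$. Letting $c\to\sqrt{\mu/2}$ proves \eqref{eq:QG}.

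\section{Why the Nearest Minimizer Is Needed}\label{app:nearest}

Taken apart from the convention in its proof, \cite[Theorem 3.4]{KS} could be read as asking for quasar-convexity with respect to one arbitrary minimizer. That version is false. The reason is that an extra variable can make a hard PL function homogeneous, and thereby quasar-convex with respect to a distant origin.

\begin{proposition}
For every $\alpha\in[1/\sqrt2,1)$ there are $f$, $g$, $\delta_1>0$ and $y_0$ such that \eqref{eq:setting} and \eqref{eq:PL} hold, $f$ is $1$-quasar-convex with respect to one of its minimizers, and the restarted method with $\gamma=1$ and the parameters \eqref{eq:KS} has $\Delta(\widehat x)>\varepsilon$.
\end{proposition}

\begin{proof}
{\it Step 1 (the function).} For $u\in\mathbb R^N$ and $s,\tau\in\mathbb R$, with the convention $u_0=0$, put
\begin{gather*}
V(s,\tau)=\tfrac12s^2-16\Big[\big(s-\tfrac{31}{32}\tau\big)_+^2-2(s-\tau)_+^2+\big(s-\tfrac{33}{32}\tau\big)_+^2\Big],\\
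F(u,\tau)=\sum_{i=1}^N\Big(\tfrac12(u_i-u_{i-1})^2+V(u_i,|\tau|)\Big).
\end{gather*}
Then $h=F(\cdot,1)$ is the function $g_{N,1}$ of Yue, Fang and Lin. By \cite[Lemma 1]{YFL}, it has minimal value $0$, is $37$-smooth and satisfies the PL-condition with $\mu=1/(CN)$, where $C$ is an absolute constant. Directly from the formula,
\[
V(s,1)\ge\max\big\{0,\tfrac12s^2-\tfrac1{32}\big\},\qquad V(1,1)=\tfrac{31}{64},\qquad \partial_sV(1,1)=0,\qquad \partial_\tau V(s,0)=0 .
\]
The first relation shows that $h$ is coercive. Since $\nabla V$ is Lipschitz, the last one shows that $F$ has a Lipschitz gradient on all of $\mathbb R^{N+1}$, with some constant $M$. Moreover, $F(u,\tau)=\tau^2h(u/|\tau|)$ for $\tau\ne0$. Thus $F(\cdot,\tau)$ is non-negative and $37$-smooth, and $\|\nabla_uF\|^2\ge2\mu F$. By continuity the same holds for $\tau=0$.

Set $f(u,t)=F(u,\eta t)$ with $0<\eta\le\min\{1,\frac1{2M}\}$. The gradient of $f$ is Lipschitz with constant $37+2M\eta\le L:=38$. Also $f^*=f(0)=0$, and \eqref{eq:PL} holds. As $f$ is positively homogeneous of degree two, $\langle\nabla f(x),x\rangle=2f(x)\ge f(x)$. So $f$ is $1$-quasar-convex with respect to $0$.

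{\it Step 2 (the parameters and the inexact gradient).} Let $\mathbf 1=(1,\dots,1)$ and $y_0=(\mathbf 1,1/\eta)$. Choose $\delta_1$ so that $\varepsilon=N/8$. Then $\varepsilon_0=\frac12+\frac{31}{64}N$ lies between $\varepsilon$ and $8\varepsilon$. Hence \eqref{eq:KS} gives $K=O(1)$ and $T=O(\sqrt N)$, independently of $\eta$. Fix $N$ so large that $KT\le N/2$.

On the set $S=\{(u,1/\eta):h(u)\le h(\mathbf 1)\}$ we have $\partial_tf=\eta\,\partial_\tau F(u,1)$, and $u$ ranges over a compact set that does not depend on $\eta$. Take $\eta$ so small that $|\partial_tf|\le\delta_1$ on $S$. Define $g=(\nabla h(u),0)$ on $S$ and $g=\nabla f$ elsewhere. Then \eqref{eq:setting} holds.

{\it Step 3 (the trajectory).} By induction, all points of the method lie in $S$. Indeed, the search directions have zero $t$-component, the subproblems are solvable because $h$ is coercive, and $f$ does not increase by \eqref{eq:plane} and \eqref{eq:descent}. Each point also lies in $y_0$ plus the span of the vectors $g(\hat x_k)$ computed before it. If $u_i=1$ for all $i>m$, then $\partial_ih(u)=0$ for all $i>m+1$, because $\partial_sV(1,1)=0$. So each iteration moves at most one new coordinate, and the output has $u_i=1$ for all $i>KT$. Therefore
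\[
\Delta(\widehat x)\ge\frac{31}{64}\cdot\frac N2>\frac N8=\varepsilon .\qedhere
\]
\end{proof}

\end{document}
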